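# Statistical Analysis of Sample Amplification for Densities That May Vanish

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample amplification turns $n$ independent samples from an unknown distribution into $n+m$ points that no test can reliably distinguish from genuine samples. For Lipschitz densities on an interval, the optimal $m$ is known to have order $n^{5/6}$ when the density is bounded away from zero. Without that assumption, an upper bound of order $n^{3/4}$ is known, but the optimal order has remained undetermined. We show that it is $n^{3/4}/(\log n)^{1/4}$. More generally, we determine the optimal $m$ up to constants for every Hölder smoothness, every dimension, and every density floor between $0$ and $1/2$. Our amplifier compresses each local confidence set into a few representatives, which converts a Hellinger guarantee into a Rényi guarantee even near the zeros of the density. The matching impossibility result covers all amplifiers, including those that move, delete or split their input points.

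## 1 Introduction

Synthetic data are widely used to enlarge training sets, and it is natural to ask how far this can go before the result becomes distinguishable from real data. Axelrod, Garg, Sharan and Valiant [3] formalized the question as *sample amplification*. A procedure receives $n$ samples and must return $n+m$ points whose joint law is close, in total variation, to that of $n+m$ samples. They showed that this can be possible well before the distribution can be learned.

Axelrod, Garg, Han, Sharan and Valiant [2] developed general techniques for the problem. These include a reduction to estimation in $\chi^2$ divergence and lower bounds for product models. For Lipschitz densities on $[0,1]$ bounded below by a positive constant, they proved that the optimal $m$ has order $n^{5/6}$. When the density may vanish, they proved $m\lesssim n^{3/4}$. Their results leave open the optimal order in this case, and we know of no later work that determines it. Learning in Hellinger distance [5] and sampling from the estimate guarantees only order $n^{1/2}$.

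Low-density regions are known to change minimax estimation rates [5, 8, 13]. Amplification has an additional difficulty: a single synthetic point in the zero set of the density exposes the entire output.

Our approach comes from the study of policy space compression by Molaei, Restelli, Metelli and Papini [11], which builds on [12]. There, a continuum of distributions is replaced by a few representatives, and accuracy is measured by the 2-Rényi divergence of the estimate from the truth. That study obtains Rényi guarantees by translation from a weaker metric, and observes that the translation is more demanding near the vertices of the simplex than in its middle. We use this idea, though none of that paper's theorems. We estimate in a weak metric, compress the plausible errors into finitely many representatives, and subtract their envelope to obtain an estimate that is safe near zero.

The goal of this paper is to determine the number of additional samples for Hölder densities at every distance from the boundary of the simplex. Section 2 collects the tools, and Section 3 states the problem and its solution. Section 4 proves the compression lemma. Section 5 bounds the performance of every amplifier in total variation. Section 6 attains that bound through estimation in Rényi divergence.

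## 2 Preliminaries

This section introduces the density classes, the divergences, and the standard results that we use.

### 2.1 Hölder Densities

Fix $s>0$ and $d\ge1$. Let $U=[0,1]^d$ and $\ell=\lceil s\rceil-1$, and define

$$
\|f\|_s=\max_{|\alpha|\le \ell}\|\partial^\alpha f\|_\infty+\max_{|\alpha|=\ell}\ \sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{|x-y|^{s-\ell}} .
$$

For $c\in[0,1/2]$, let $\mathcal F_c$ be the set of probability densities on $U$ with $\|f\|_s\le L$ and $f\ge c$.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s,d,L$ unless stated otherwise. We use the convention $0/0=0$.

### 2.2 Divergences

For probability laws $Q,\bar Q$, we use total variation $\mathrm{TV}$ and the following quantities:

- the affinity $\mathrm{Aff}(Q,\bar Q)=\int\sqrt{dQ\,d\bar Q}$;
- the Hellinger distance $H$, defined by $H^2=2-2\,\mathrm{Aff}$;
- the exponentiated 2-Rényi divergence $D_2(Q\|\bar Q)=\int (dQ)^2/d\bar Q=1+\chi^2(Q\|\bar Q)$.

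They satisfy $1-\mathrm{Aff}\le \mathrm{TV}\le H$ and $\mathrm{TV}\le\frac12\sqrt{D_2-1}$. The identity $q-\bar q=2\sqrt{\bar q}(\sqrt q-\sqrt{\bar q})+(\sqrt q-\sqrt{\bar q})^2$ gives

$$
|\mathbb E_Q\varphi-\mathbb E_{\bar Q}\varphi|\le 2H(Q,\bar Q)\,(\mathbb E_{\bar Q}\varphi^2)^{1/2}+H^2(Q,\bar Q)\,\|\varphi\|_\infty. \tag{1}
$$

For nonnegative functions $a,b$ on $U$, we write $\varrho(a,b)=\|\sqrt a-\sqrt b\|_{L^2}$. Inequality (1) also holds for such functions, with $\varrho$ in place of $H$.

### 2.3 Poisson Processes

Let $P_\lambda$ be the law of a Poisson process $X$ on $U$ with intensity $\lambda$, and write $\psi(X)=\sum_{x\in X}\psi(x)$. We use the standard formulas (see [10] for background)

$$
\mathbb E_\lambda e^{\psi(X)}=e^{\int\lambda(e^\psi-1)},\qquad
\frac{dP_{\lambda e^\psi}}{dP_\lambda}(X)=e^{\psi(X)-\int\lambda(e^\psi-1)},\qquad
\mathrm{Aff}(P_a,P_b)=e^{-\varrho^2(a,b)/2}. \tag{2}
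$$

We also use Mecke's formula, $\mathbb E\sum_{x\in X}F(x,X\setminus\{x\})=\int\lambda(x)\,\mathbb E F(x,X)\,dx$ for $F\ge0$.

### 2.4 Two Known Results

The first is the multivariate Remez inequality.

**Lemma 2.1** (Brudnyi and Ganzburg [7]). *If $P\ne0$ is a polynomial of degree at most $k$, $k\geq 1$, on a cube in $\mathbb R^d$, then $\{|P|\le\zeta\sup|P|\}$ occupies at most a fraction $4d\,\zeta^{1/k}$ of the cube.*

The second is the shuffling bound of [2]. We include its short proof.

**Lemma 2.2.** *Randomly shuffle $k$ samples from $f$ together with $m$ samples from $\hat f$, all independent. The result is within total variation $m\sqrt{(D_2(\hat f\|f)-1)/k}$ of $f^{\otimes(k+m)}$.*

*Proof.* Assume that $D_2=D_2(\hat f\|f)$ is finite, and put $v=m^2(D_2-1)/k$. Let $I,I'$ be independent uniform $m$-subsets of the $k+m$ positions. The second moment of the likelihood ratio is $\mathbb E D_2^{|I\cap I'|}$. Sampling with replacement increases expectations of convex functions of a sum [9], so

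$$
\mathbb E D_2^{|I\cap I'|}\le\Big(1+\frac{m(D_2-1)}{k+m}\Big)^m\le e^v.
$$

If $v\le1$, the total variation is at most $\frac12\sqrt{e^v-1}\le\sqrt v$. If $v>1$, the claim is trivial. ∎

## 3 Problem Formulation

An *$(n,m,\varepsilon)$-amplifier* for $\mathcal F_c$ is a Markov kernel $\mathcal A$ from $U^n$ to $U^{n+m}$ such that

$$
\mathrm{TV}\big(\mathcal A f^{\otimes n},\,f^{\otimes(n+m)}\big)\le\varepsilon\qquad\text{for all }f\in\mathcal F_c .
$$

Its output need not contain its input. Let $m^*(n,c,\varepsilon)$ be the largest $m$ for which an amplifier exists. Discarding points shows that one then exists for every smaller $m$.

Define

$$
\tau_n=n^{-s/(s+d)},\qquad \Lambda=1+\log\min\{\tau_n/c,\ n\}\quad\text{for }c<\tau_n,
$$

with $\tau_n/0=\infty$, and

$$
r_n(c)=
\begin{cases}
n^{-1}(n/c)^{d/(2s+d)}, & c\ge\tau_n,\\[3pt]
(\Lambda/n)^{s/(s+d)}, & c<\tau_n .
\end{cases}
$$

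Uniformly in $c$, we have $r_n(c)\to0$ and $nr_n(c)\to\infty$.

**Theorem 3.1.** *For every $s>0$ and $d\ge1$ there is $L_0$ with the following property. For all $L\ge L_0$ and $\varepsilon\in(0,1)$, there are $C$ and $n_0$ such that*

$$
C^{-1}\sqrt{\frac n{r_n(c)}}\ \le\ m^*(n,c,\varepsilon)\ \le\ C\sqrt{\frac n{r_n(c)}}
$$

*for all $n\ge n_0$ and all $c\in[0,1/2]$. In particular, $m^*(n,0,\varepsilon)$ has order*

$$
\sqrt n\,\Big(\frac n{\log n}\Big)^{\frac{s}{2(s+d)}} .
$$

Some lower bound on $L$ is necessary, since a small Hölder ball contains no density that vanishes. For Lipschitz densities on an interval, the theorem reads as follows.

| Floor | Order of $m^*$ | Result in [2] |
|---|---|---|
| constant $c>0$ | $n^{5/6}$ | $n^{5/6}$ |
| $n^{-1/2}\le c\le1/2$ | $n^{5/6}c^{1/6}$ | |
| $n^{-3/2}\le c\le n^{-1/2}$ | $n^{3/4}\big(\log\frac{e}{c\sqrt n}\big)^{-1/4}$ | |
| $0\le c\le n^{-3/2}$ | $n^{3/4}(\log n)^{-1/4}$ | $O(n^{3/4})$ for $c=0$ |

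The intuition for the logarithm is that a region with $A$ expected points can conceal a zero with probability $e^{-O(A)}$. An amplifier therefore cannot safely add points to it until $A$ has order $\log n$. Such regions can carry total mass $r_n(0)$, and their shortage of points becomes visible once $mr_n(0)$ exceeds $\sqrt{nr_n(0)}$.

Theorems 5.4 and 6.4 prove the two halves of Theorem 3.1.

## 4 Geometry of the Problem

On a small cube, a Hölder density is close to a polynomial. Let $\mathcal P$ be the space of polynomials of degree at most $\ell$ on $U$, and let $\nu$ be its dimension.

### 4.1 Compression of a Confidence Set

For $a\ge0$, define

$$
\Phi_a(e)=\int_U\frac{e^2}{a+|e|}.
$$

The integrand behaves like a $\chi^2$ divergence where $a$ is large and like total variation where $a$ is small. For $a,b\ge0$, the inequality $(\sqrt a+\sqrt b)^2\le4(a+|b-a|)$ and the Cauchy–Schwarz inequality give, respectively,

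$$
\Phi_a(b-a)\le4\varrho^2(a,b),\qquad
\Phi_a\Big(\sum_{i=1}^k|e_i|\Big)\le k\sum_{i=1}^k\Phi_a(e_i). \tag{3}
$$

We choose representatives by the classical maximum-determinant rule, known in learning theory as a barycentric spanner [1].

**Lemma 4.1.** *Let $a\in\mathcal P$ be nonnegative and let $t>0$. There are $e_1,\dots,e_\nu\in\mathcal P$ such that every $e\in\mathcal P$ with $\Phi_a(e)\le t$ equals $\sum_i c_ie_i$ with $|c_i|\le1$. Their envelope $E=\sum_i|e_i|$ dominates every such $|e|$ and satisfies $\Phi_a(E)\le\nu^2t$.*

*Proof.* The functional $\Phi_a$ is continuous and satisfies $\int|e|-\int a\le\Phi_a(e)\le\int|e|$. Hence $\{e\in\mathcal P:\Phi_a(e)\le t\}$ is compact and has nonempty interior. Choose $\nu$ of its elements with the largest absolute determinant. Cramer's rule gives $|c_i|\le1$, and (3) bounds $\Phi_a(E)$. ∎

The same representatives control the size of a net.

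**Lemma 4.2.** *Let $a\in\mathcal P$ be nonnegative and let $y\ge1$. A set of nonnegative elements of $\mathcal P$ within $\varrho$-distance $y$ of $a$, with pairwise distances greater than $1$, has $O(y^{2\nu})$ elements.*

*Proof.* Apply Lemma 4.1 with $t=4y^2$. Suppose that the coefficient vectors of $b-a$ and $b'-a$ differ by at most $\zeta\le1$ in each coordinate. Then $|b-b'|\le\zeta E$.

Where $E\le a/2$, both $b$ and $b'$ are at least $a/2$, so $(\sqrt b-\sqrt{b'})^2\le\zeta^2E^2/(2a)$. Elsewhere, $(\sqrt b-\sqrt{b'})^2\le\zeta E$. Each bound is at most $3\zeta E^2/(a+E)$ on its region. Thus $\varrho^2(b,b')\le12\zeta\nu^2y^2$.

A coefficient box of side $1/(12\nu^2y^2)$ therefore contains at most one element of the set. ∎

### 4.2 Distance from the Boundary

Converting Hellinger error into Rényi error is costly when the infimum of a function is much smaller than its supremum. For $\beta\ge1$, put

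$$
\Omega(a)=\frac{\sup a+\beta}{\inf a+\beta}.
$$

**Lemma 4.3.** *If $a,b\in\mathcal P$ are nonnegative and $T=\varrho^2(a,b)$, then*

$$
\frac{\max\{\sup a,\sup b\}+\beta}{\inf b+\beta}\lesssim\Omega(a)^2(1+T).
$$

*Proof.* Put $M=\sup a+\beta$. Equivalence of norms on $\mathcal P$ gives

$$
\|a-b\|_\infty\lesssim\int|a-b|\le2\sqrt{MT}+T.
$$

If $\|a-b\|_\infty\le M/(2\Omega(a))$, the ratio is at most $4\Omega(a)$. Otherwise the display implies $M\lesssim\Omega(a)^2T$. The numerator is then $O(\Omega(a)^2T)$, and the denominator is at least $1$. ∎

A Hölder function cannot have a large ratio on many cells at once.

**Lemma 4.4.** *Let $1/h$ be a power of two, and partition $U$ into cubes $I$ of side $h$. For $f\in\mathcal F_0$, put $\omega_I=(\sup_If+h^s)/(\inf_If+h^s)$. Then $\sum_I\log\omega_I\lesssim h^{-d}$.*

*Proof.* We show that, for a suitable constant $C_0\ge 2$ and every $R\in\{1,2,4,\dots\}$, the fraction of cells with $\omega_I>C_0R^{s+1}$ is $O(R^{-1/(\ell+1)})$. Summing over $R$ then proves the lemma.

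If $Rh>1$, there is no such cell, because $\omega_I\le1+Lh^{-s}$. Otherwise, group the cells into blocks of side $Rh$. On a block, $f$ differs from its Taylor polynomial $P$ by $O((Rh)^s)$. Let $S$ be the supremum of $|P|$ on that block.

If $S\le R^{s+1}h^s$, every cell of the block has $\omega_I\le C_0R^{s+1}$. If $S>R^{s+1}h^s$, the Taylor error is $O(S/R)$. By equivalence of norms, the oscillation of $P$ on one cell is also $O(S/R)$, and hence so is that of $f$.

When $\omega_I>2$, the supremum of $f$ on $I$ is at most twice its oscillation there. Such a cell therefore lies in $\{|P|\le O(S/R)\}$. Lemma 2.1 bounds the fraction of these cells. ∎

## 5 Analysis using Total Variation

In this section we bound $m^*$ from above. We reduce the problem to a single cell, and then treat intensities far from zero and close to zero separately. Implicit constants in this section depend only on $s$ and $d$.

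### 5.1 From One Cell to Many Cells

An amplifier may coordinate its behavior across cells. The next lemma shows that coordination cannot improve the affinity. It is a classical special case of the multiplicativity theorem of Berta and Tomamichel [4], and we give a direct proof.

**Lemma 5.1.** *Let $\Theta$ and $\mathcal Y$ be finite, let $(\theta,X)$ be a random pair with $\theta\in\Theta$, and let $\bar Q$ be a law on $\Theta\times\mathcal Y$. Suppose that every $Y\in\mathcal Y$ generated from $X$ by a Markov kernel satisfies $H^2(\mathrm{law}(\theta,Y),\bar Q)\ge\eta$.*

*Take $K$ independent copies $(\theta_i,X_i)$, and generate $(Y_1,\dots,Y_K)$ from $(X_1,\dots,X_K)$ by any kernel. Then*

$$
\mathrm{TV}\big(\mathrm{law}((\theta_i,Y_i)_{i\le K}),\ \bar Q^{\otimes K}\big)\ge1-e^{-K\eta/2}.
$$

*Proof.* The achievable laws of $(\theta,Y)$ form a convex subset $\mathcal C$ of a finite-dimensional simplex. Moreover,

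$$
\mathrm{Aff}(Q,\bar Q)=\inf_{\varphi>0}\tfrac12\big(\mathbb E_Q\varphi+\mathbb E_{\bar Q}\varphi^{-1}\big).
$$

The expression on the right is linear in $Q$ and convex in $\varphi$. Apply the minimax theorem on the compact closure of $\mathcal C$. For each $\rho>1-\eta/2$, it provides $\varphi>0$ with $u+v\le2\rho$, where

$$
u=\sup_{Q\in\mathcal C}\mathbb E_Q\varphi=\mathbb E\max_{y}\mathbb E[\varphi(\theta,y)\mid X],\qquad v=\mathbb E_{\bar Q}\varphi^{-1}.
$$

Given all the $X_i$, the $\theta_i$ are independent of one another and of the outputs. Hence $\mathbb E\prod_i\varphi(\theta_i,Y_i)\le u^K$. By Cauchy–Schwarz, the affinity with $\bar Q^{\otimes K}$ is at most $(uv)^{K/2}\le\rho^K$. Now let $\rho\downarrow1-\eta/2$. ∎

We apply the lemma to *cell problems*. A cell problem consists of a prior $\pi$ on finitely many intensities on $U$, a number $\gamma\in(0,1]$, and a finite-valued summary $\mathsf S$ of point configurations.

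Let $\bar Q_\lambda$ be the law of $\mathsf S$ under $P_{(1+\gamma)\lambda}$. Given a kernel, let $Q_\lambda$ be the law of its output when its input has law $P_\lambda$. The *cost* of the cell problem is

$$
\eta=\inf_{\text{kernels}}\ \sum_\lambda\pi(\lambda)H^2(Q_\lambda,\bar Q_\lambda).
$$

The sum is the squared Hellinger distance between the two joint laws of intensity and summary, as required by Lemma 5.1.

### 5.2 Cells Far from the Boundary

**Lemma 5.2.** *For $b\ge1$ and $\gamma\in(0,1]$, there is a cell problem with cost $\eta\gtrsim\gamma^2$. Its intensities equal $b$ near $\partial U$ and satisfy*

$$
\lambda\ge7b/8,\qquad \int\lambda=b,\qquad \|\lambda-b\|_s\lesssim\sqrt b .
$$

*Proof.* Fix a smooth nonzero $\psi$, supported in the interior of $U$, with $\int\psi=0$ and $|\psi|\le1/8$. Use the uniform prior on $\lambda_\pm=b\pm\sqrt b\,\psi$. Then $\varrho(\lambda_+,\lambda_-)\asymp1$.

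By (2), multiplying both intensities by $1+\gamma$ increases the Hellinger distance between the processes by at least a constant times $\gamma$. Hellinger distance is a supremum over finite partitions, so some finite summary satisfies

$$
H(\bar Q_{\lambda_+},\bar Q_{\lambda_-})-H(P_{\lambda_+},P_{\lambda_-})\gtrsim\gamma .
$$

Data processing gives $H(Q_{\lambda_+},Q_{\lambda_-})\le H(P_{\lambda_+},P_{\lambda_-})$. The triangle inequality completes the proof. ∎

### 5.3 Cells Near the Boundary

The next lemma is the source of the logarithm. Returning the input unchanged costs $O(\gamma^2A)$ on a cell with about $A$ points. Near the boundary, no kernel improves on this by more than a constant factor.

**Lemma 5.3.** *There is a constant $C_*$ such that the following holds whenever $A\ge1$, $b\ge0$, $\gamma>0$ and $\max\{b,\gamma\}\le e^{-C_*A}$. There is a cell problem with cost $\eta\gtrsim\gamma^2A$. Its intensities equal $b$ near $\partial U$ and satisfy*

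$$
\lambda\ge b/e,\qquad\|\lambda-b\|_s\lesssim A .
$$

*Proof.* We choose $C_*$ last. No constant in an $O(A)$ below depends on it.

Let $V=[\frac13,\frac23]^d$ and $V'=[\frac14,\frac34]^d$. Fix a smooth probability density $w$ supported in $V$. Fix smooth functions $\psi_0,\psi_1$, supported in the interior of $U$, with

$$
\mathbf 1_V\le\psi_1\le\mathbf 1_{V'}\le\psi_0\le1.
$$

The base intensity is $\lambda_0=b+Aw$.

**The summary.** Let $Y\sim P_{(1+\gamma)\lambda_0}$. Markov's inequality gives $\mathbb P(|Y|>40A)\le1/10$. Also $\mathbb P(Y\not\subset V)\le2b\le1/10$.

Write $y_1$ for the first coordinate of $y$. The intensity is $O(A)$ and $|t|^{-1/2}$ is locally integrable, so Mecke's formula and (2) give

$$
\mathbb E\sum_{y\in Y}\ \prod_{y'\in Y\setminus\{y\}}|y_1-y_1'|^{-1/2}\le e^{O(A)}.
$$

Hence there is $\xi_0=e^{-O(A)}\le 1$ such that, with probability at least $9/10$, every product $\prod_{y'\ne y}|y_1-y'_1|$ is at least $\xi_0$.

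Put $\xi=2^{-40A}\xi_0$ and $u=1/\lceil40A/\xi\rceil$. Divide $U$ along the first coordinate into slabs of width $u$, and identify each slab with its midpoint $z\in(0,1)$. Call a set $J$ of midpoints *admissible* if

$$
|J|\le40A\qquad\text{and}\qquad\prod_{z'\in J\setminus\{z\}}|z-z'|\ge\xi\quad\text{for all }z\in J .
$$

Let $\mathsf S(Y)$ be the set of occupied slabs if $Y\subset V$, its points lie in distinct slabs, and that set is admissible. Otherwise let $\mathsf S(Y)=\bot$.

Suppose the three likely events above all occur. Then every gap between first coordinates is at least $\xi_0\ge2u$. Rounding to midpoints reduces each gap by at most half, so the occupied set is admissible. Therefore

$$
p_0:=\bar Q_{\lambda_0}(J\ne\bot)\ge1/2.
$$

**The prior.** Put $a=A^{-1/2}$ and $\chi_z(x)=(|x_1-z|-u/2)_+^{\ell+1}$. Define

$$
\lambda_-=\lambda_0e^{-a\psi_0},\qquad\lambda_z=b+Aw\chi_z,\qquad\lambda_z^\pm=\lambda_ze^{\pm\psi_1}.
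$$

We have $0\le\chi_z\le1$ and $\|\chi_z\|_s\lesssim1$, so all these intensities have the stated properties. The intensity $\lambda_z$ has a hole: it equals $b$ throughout slab $z$.

Give weight $1/3$ to each of $\lambda_0$ and $\lambda_-$. Spread the remaining weight uniformly over the $3/u=e^{O(A)}$ intensities $\lambda_z,\lambda_z^+,\lambda_z^-$.

Suppose that a kernel, with input $X$ and output $J$, has cost at most $\alpha^2\gamma^2A$ for a small constant $\alpha\le1$. Then

$$
H(Q_\lambda,\bar Q_\lambda)\le
\begin{cases}
\sqrt3\,\alpha\gamma\sqrt A,&\lambda\in\{\lambda_0,\lambda_-\},\\
\gamma e^{O(A)},&\text{otherwise}.
\end{cases}\tag{4}
$$

We derive a contradiction in three steps.

**Step 1: the kernel must sometimes add a point.** Let $G=\int\lambda_0(1-e^{-a\psi_0})$, so that $\sqrt A/2\le G\le2\sqrt A$. Define

$$
\varphi(J)=\mathbf 1\{J\ne\bot\}\,e^{a|J|-G}.
$$

Whenever $\mathsf S(Y)=J\neq\bot$, we have $\psi_0(Y)=|J|$. The likelihood ratio in (2) therefore gives

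$$
\mathbb E_{Q_{\lambda_-}}\varphi=\mathbb E_{\lambda_0}\big[\mathbf 1\{J\ne\bot\}e^{a(|J|-\psi_0(X))}\big],\qquad
\mathbb E_{\bar Q_{\lambda_-}}\varphi=e^{\gamma G}p_0 .
$$

Again by (2),

$$
\log\mathbb E_{\bar Q_{\lambda_-}}\varphi^2\le\int\lambda_0\big(e^{a\psi_0}+e^{-a\psi_0}-2\big)+O(\gamma\sqrt A)=O(1).
$$

Also $\|\varphi\|_\infty\le e^{O(A)}$. Apply (1) and (4) to $\varphi$ under $\lambda_-$, and to $\mathbf 1\{J\ne\bot\}$ under $\lambda_0$. Subtracting gives

$$
\mathbb E_{\lambda_0}\Big[\mathbf 1\{J\ne\bot\}\big(e^{a(|J|-\psi_0(X))}-1\big)\Big]
\ge\frac{\gamma\sqrt A}4-O(\alpha\gamma\sqrt A)-\gamma^2e^{O(A)}\ge\frac\gamma8,
$$

provided that $\alpha$ is small and $C_*$ is large.

The integrand is at most $e^{O(A)}$, and it is positive only if $\psi_0(X)<|J|$. Consequently the event

$$
\mathcal E=\{J\ne\bot,\ |X\cap V'|\le|J|-1\}
$$

satisfies $\mathbb P_{\lambda_0}(\mathcal E)\ge\gamma e^{-O(A)}$.

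**Step 2: some output point could lie in a hole.** On $\mathcal E$, the polynomial

$$
F(t)=t^{|J|-1-|X\cap V|}\prod_{x\in X\cap V}(t-x_1)
$$

is monic of degree $|J|-1$. Comparing leading coefficients in Lagrange's interpolation formula gives

$$
1=\sum_{z\in J}\frac{F(z)}{\prod_{z'\in J\setminus\{z\}}(z-z')}.
$$

By admissibility, some $z\in J$ satisfies

$$
\prod_{x\in X\cap V}|z-x_1|\ge|F(z)|\ge\frac{\xi}{40A}\ge u .
$$

Every factor is at most $1$, so every factor is at least $u$. Thus $\chi_z(x)\ge(|x_1-z|/2)^{\ell+1}$ for each $x\in X\cap V$.

We have $\lambda_z\ge\chi_z\lambda_0$ on $V$, $\lambda_z=\lambda_0$ outside $V$, and $\int\lambda_z\le\int\lambda_0$. Therefore

$$
\frac{dP_{\lambda_z}}{dP_{\lambda_0}}(X)\ge\Big(2^{-40A}\frac\xi{40A}\Big)^{\ell+1}=e^{-O(A)}.
$$

There are only $e^{O(A)}$ slabs. By pigeonhole and a change of measure, some fixed $z$ satisfies

$$
\mathbb P_{\lambda_z}\big(J\ne\bot,\ z\in J,\ \psi_1(X)\le|J|-1\big)\ge\gamma e^{-O(A)}. \tag{5}
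$$

**Step 3: the kernel cannot conceal this.** When $b>0$, the kernel might try to compensate by deleting genuine points from the hole. We use a statistic to which additions and deletions contribute with the same sign.

Put $G_\pm=\int\lambda_z(e^{\pm\psi_1}-1)=O(A)$ and

$$
\varphi_0(J)=\mathbf 1\{J\ne\bot,\ z\in J\},\qquad\varphi_\pm(J)=\varphi_0(J)\,e^{\mp|J|+G_\pm}.
$$

By (2),

$$
\mathbb E_{Q_{\lambda_z^+}}\varphi_++\mathbb E_{Q_{\lambda_z^-}}\varphi_--2\,\mathbb E_{Q_{\lambda_z}}\varphi_0
=\mathbb E_{\lambda_z}\Big[\varphi_0(J)\big(2\cosh(\psi_1(X)-|J|)-2\big)\Big]. \tag{6}
$$

The integrand is nonnegative, so (5) shows that (6) is at least $\gamma e^{-O(A)}$.

Now let $q=\mathbb E_{\bar Q_{\lambda_z}}\varphi_0$. Since $\lambda_z=b$ on slab $z$, we have $q\le2b$. Formula (2) gives $\mathbb E_{\bar Q_{\lambda_z^\pm}}\varphi_\pm=qe^{-\gamma G_\pm}$. With $\bar Q$ in place of $Q$, the left side of (6) is therefore at most $\gamma b\,e^{O(A)}$.

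Each of the three test functions is bounded by $e^{O(A)}$ and has second moment at most $b\,e^{O(A)}$ under its target law. By (1) and (4), expression (6) is at most

$$
e^{O(A)}\big(\gamma\sqrt b+\gamma^2\big).
$$

The two bounds imply $\sqrt b+\gamma\ge e^{-O(A)}$. This is false when $C_*$ is sufficiently large. ∎

### 5.4 Upper Bound on the Number of Additional Samples

**Theorem 5.4.** *Under the assumptions of Theorem 3.1, $m^*(n,c,\varepsilon)\le C\sqrt{n/r_n(c)}$ for all sufficiently large $n$, uniformly in $c$.*

*Proof.* Suppose an amplifier exists with $m=\lceil C\sqrt{n/r_n(c)}\rceil$, where $C$ is a large fixed constant. Then $m=o(n)$ and $m/\sqrt n\to\infty$. All limits in this proof are uniform in $c$. Put $\gamma=m/(3n+m)$.

We choose a cell side $h$ and a cell problem as follows. In both cases, $h$ is rounded up to a power of $1/2$.

- If $c\ge\tau_n$, take $h=(c/n)^{1/(2s+d)}$ and $b=\frac32cnh^d\ge1$, and use Lemma 5.2.
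- If $c<\tau_n$, take $A=\alpha_0\Lambda$, $h=(A/n)^{1/(s+d)}$ and $b=4cnh^d$, and use Lemma 5.3.

In the second case, $b\lesssim Ae^{-\Lambda}$ and $\gamma\lesssim Cn^{-d/(2(s+d))}$, while $\Lambda\le1+\log n$. For a small constant $\alpha_0$, the hypotheses of Lemma 5.3 thus hold when $n$ is large and $\Lambda$ exceeds a constant $\Lambda_0$. If $\Lambda\le\Lambda_0$, the theorem follows from the first case, because $\mathcal F_{\tau_n}\subset\mathcal F_c$ and $r_n(c)\asymp r_n(\tau_n)$.

There are $K=h^{-d}/2$ cells in the left half of $U$. In both cases,

$$
K\eta\gtrsim\frac{m^2r_n(c)}n\ge C^2,\qquad\|\lambda-b\|_s\lesssim nh^{s+d}. \tag{7}
$$

**Assembling a density.** Draw independent intensities $\theta_1,\dots,\theta_K$ from the prior. On the cell with corner $x_i$, set

$$
\mu_\theta(x)=h^{-d}\,\theta_i\big((x-x_i)/h\big).
$$

On the right half, set $\mu_\theta=h^{-d}b+Mw_*$, where $w_*$ is a fixed smooth density supported in the interior of that half. Choose the constant $M$ so that $Z_\theta=\int\mu_\theta$ has mean $n+m/3$.

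For large $n$, we have $h^{-d}b\le3n/4$, and the perturbations have height $O(nh^s)=o(n)$. Thus $0\le M\le2n$, and $Z_\theta=(1+o(1))n$ uniformly in $\theta$.

The perturbations have disjoint supports, so (7) gives $\|\mu_\theta\|_s\lesssim n$. Also $\mu_\theta\ge\frac{21}{16}cn$ in both cases. Hence $f_\theta=\mu_\theta/Z_\theta$ belongs to $\mathcal F_c$ whenever $L\ge L_0(s,d)$.

Finally, $\mathrm{Var}\,Z_\theta$ is zero in the first case and $O(KA^2)=o(n)$ in the second.

**Using the amplifier.** Given the Poisson processes of intensity $\mu_\theta$ on the $K$ cells, proceed as follows.

1. Simulate the process on the right half, where the intensity does not depend on $\theta$.
2. Choose $n$ of the points in random order and run the amplifier on them.
3. Draw $N'\sim\mathrm{Poisson}(n+2m/3)$ and keep the first $N'$ outputs.
4. Return the summary $\mathsf S$ of each rescaled cell.

With probability $1-o(1)$, there are at least $n$ input points and $N'\le n+m$. Otherwise return an arbitrary value. Given $\theta$ and a count of at least $n$, the selected points are independent samples from $f_\theta$.

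The mean of $(1+\gamma)Z_\theta$ is $n+2m/3$, and its variance is $o(n)$. The expected total variation between the law of $N'$ and $\mathrm{Poisson}((1+\gamma)Z_\theta)$ is therefore $o(1)$.

It follows that the joint law of $\theta$ and the returned summaries is within $\varepsilon+o(1)$ of the product target law. Lemma 5.1 gives

$$
\varepsilon+o(1)\ge1-e^{-K\eta/2}.
$$

By (7), this is a contradiction for large $C$. ∎

## 6 Analysis using Rényi Divergence

We now construct an estimator with $D_2(\hat f\|f)-1$ of order $r_n(c)$. We first work on a single cell, rescaled to $U$.

We observe $X\sim P_\lambda$. We know numbers $\kappa\ge0$ and $\beta,B\ge1$ such that, for some unknown $p\in\mathcal P$,

$$
\kappa\le\lambda\le p\le\lambda+\beta,\qquad B\ge\min\{\beta,\ \beta^2/\kappa\}. \tag{8}
$$

In particular, $\varrho^2(p,\lambda)\le B$.

### 6.1 Estimation in Hellinger Distance

The first stage is an estimator based on pairwise tests, following Birgé [6].

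**Lemma 6.1.** *Under (8), there is an estimator $\hat a\in\mathcal P$ with $\hat a\ge\kappa$, taking countably many values, such that $T=\varrho^2(\hat a,p)$ satisfies*

$$
\mathbb P(T>C_1t)\le e^{-t}\qquad\text{for all }t\ge B .
$$

*Here $C_1\ge1$ depends only on $s$ and $d$.*

*Proof.* Let $\mathcal N$ be a maximal subset of $\{a\in\mathcal P:a\ge\kappa\}$ with pairwise $\varrho$-distances greater than $1$. It is countable by Lemma 4.2. For distinct $a,b\in\mathcal N$, put

$$
v=\frac{a-b}{a+b},\qquad S(a,b)=v(X)-\frac12\int(a-b),\qquad\Gamma=\int\frac{(a-b)^2}{a+b}\ge\varrho^2(a,b).
$$

Say that $b$ *beats* $a$ if $S(a,b)\le0$. Since $S$ is antisymmetric, in each pair at least one element beats the other.

Suppose $\delta:=\varrho(\lambda,a)\le\sqrt\Gamma/10$. We have $|v|\le1$ and $\int v^2a\le\Gamma$. By (1) and the triangle inequality,

$$
\mathbb ES=\frac\Gamma2+\int v(\lambda-a)\ge\frac\Gamma2-2\delta\sqrt\Gamma-\delta^2\ge\frac\Gamma4,\qquad
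\int v^2\lambda\le(\sqrt\Gamma+\delta)^2\le2\Gamma .
$$

Formula (2) gives $\mathbb Ee^{-t(S-\mathbb ES)}\le e^{2t^2\Gamma}$ for $0\le t\le1$. Taking $t=1/16$ shows that $b$ beats $a$ with probability at most $e^{-\Gamma/128}$.

Let $R(a)$ be the supremum of $\varrho(a,b)$ over those $b$ that beat $a$, with $R(a)=0$ if there are none. Let $\hat a$ be the first element of $\mathcal N$ with $R(\hat a)\le\inf R+1$.

Choose $a_0\in\mathcal N$ within distance $1$ of $p$. Then $\varrho(\lambda,a_0)\le2\sqrt B$ and

$$
\varrho(\hat a,a_0)\le\max\{R(\hat a),R(a_0)\}\le R(a_0)+1 .
$$

For $y$ at least a sufficiently large constant times $\sqrt B$, Lemma 4.2 gives

$$
\mathbb P(R(a_0)>y)\le\sum_{j\ge0}O\big((y+j+1)^{2\nu}\big)\,e^{-(y+j)^2/128}\le e^{-y^2/256}.
$$

Since $\sqrt T\le R(a_0)+2$, the lemma follows. ∎

### 6.2 From Hellinger Distance to Rényi Divergence

The estimate $\hat a$ may be positive where $\lambda$ vanishes. We correct it using the representatives of its confidence set. Put

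$$
\hat t=8C_1\big(B+\log\Omega(\hat a)\big).
$$

Let $E$ be the envelope of Lemma 4.1 for center $\hat a$ and level $4\hat t$. Define

$$
g=\max\{\kappa,\ \hat a-E-\beta\},\qquad\mathcal L=\int_U\frac{(g-\lambda)^2}\lambda .
$$

**Lemma 6.2.** *Under (8),*

$$
\mathbb E\big[\mathcal L\,\mathbf 1\{T\le\hat t\}\big]\lesssim B+\log\Omega(p),\qquad\mathbb P(T>\hat t)\le e^{-8B}.
$$

*If, in addition, $\beta/\kappa\le e^B$, then $\mathbb E\mathcal L\lesssim B+\log\Omega(p)$.*

*Proof.* The probability bound follows from Lemma 6.1, because $\hat t\ge8C_1B$.

Put $W=E+\beta$. Since $\hat a\ge\kappa$, we have $\Phi_{\hat a}(\beta)\le B$. Lemma 4.1 and (3) then give $\Phi_{\hat a}(W)\lesssim\hat t$. Since $0\le\hat a-g\le\min\{\hat a,W\}$,

$$
\varrho^2(g,\hat a)\le\int\frac{\min\{\hat a,W\}^2}{\hat a}\le2\Phi_{\hat a}(W)\lesssim\hat t .
$$

The triangle inequality gives $\varrho^2(g,\lambda)\lesssim\hat t+T$. Using $(g-\lambda)^2=(\sqrt g-\sqrt\lambda)^2(\sqrt g+\sqrt\lambda)^2$, we obtain

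$$
\mathcal L\lesssim(\hat t+T)\,\max\Big\{1,\ \sup\frac g\lambda\Big\}. \tag{9}
$$

**The case $T\le\hat t$.** By (3), $\Phi_{\hat a}(p-\hat a)\le4\hat t$, so $|p-\hat a|\le E$. Hence $g\le\lambda$ everywhere, and (9) gives $\mathcal L\lesssim\hat t$.

Lemma 4.3 gives $\Omega(\hat a)\lesssim\Omega(p)^2(1+T)$, and Lemma 6.1 gives $\mathbb ET\lesssim B$. Thus $\mathbb E\hat t\lesssim B+\log\Omega(p)$, which proves the first claim.

**The case $T>\hat t$.** Assume $\beta/\kappa\le e^B$. By (8),

$$
\inf p+\beta\le\inf\lambda+2\beta\le3e^B\inf\lambda.
$$

Since $g\le\hat a$, Lemma 4.3 and the definition of $\hat t$ give

$$
\sup\frac g\lambda\lesssim e^B\,\Omega(\hat a)^2(1+T)\le(1+T)\,e^{T/(4C_1)} .
$$

By (9) and the tail bound of Lemma 6.1,

$$
\mathbb E\big[\mathcal L\,\mathbf 1\{T>\hat t\}\big]\lesssim\mathbb E\Big[(1+T)^2e^{T/(4C_1)}\mathbf 1\{T>8C_1B\}\Big]\lesssim1 .\qquad∎
$$

We now combine the cells.

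**Lemma 6.3.** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ such that, for all sufficiently large $n$ and all $c\in[0,1/2]$, some density estimator based on $\lfloor n/2\rfloor$ samples satisfies*

$$
\mathbb P\big(D_2(\hat f\|f)>1+C_\delta\,r_n(c)\big)\le\delta\qquad\text{for all }f\in\mathcal F_c .
$$

*Proof.* Draw $N\sim\mathrm{Poisson}(n/4)$ and use the first $N$ samples. Except on an event of probability $o(1)$, this supplies a Poisson process of intensity $nf/4$.

Partition $U$ into cells of side $h$, where $h$ is the following quantity rounded up to a power of $1/2$:

$$
(c/n)^{1/(2s+d)}\quad\text{if }c\ge\tau_n,\qquad\qquad(\Lambda/n)^{1/(s+d)}\quad\text{if }c<\tau_n .
$$

In both cases $nh^{s+d}\ge1$. On the cell $I$ with corner $x_I$, the rescaled intensity is $\lambda_I(x)=\frac14nh^df(x_I+hx)$.

Put $\kappa=\frac14cnh^d$ and $\beta=C_2nh^{s+d}$, for a sufficiently large constant $C_2\geq 1$. The Taylor polynomial of $\lambda_I$, shifted upward by $\beta/2$, is a polynomial $p_I$ with $\lambda_I\le p_I\le\lambda_I+\beta$. Moreover $\Omega(p_I)\lesssim\omega_I$, in the notation of Lemma 4.4.

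We choose $B$ according to the floor.

- If $c\ge\tau_n$, then $\beta/\kappa\le\beta^2/\kappa\lesssim1$. Take $B$ to be a large constant.
- If $\tau_n/n\le c<\tau_n$, then $\beta\lesssim\Lambda$ and $\beta/\kappa\lesssim\Lambda e^\Lambda$. Take $B$ to be a large constant times $\Lambda$.
- If $c<\tau_n/n$, then $\beta\lesssim\Lambda=1+\log n$. Again take $B$ to be a large constant times $\Lambda$.

Condition (8) holds in all three cases, and $Bh^{-d}/n\asymp r_n(c)$. In the first two cases, $\beta/\kappa\le e^B$. In the third, the probability that $T>\hat t$ in any cell is at most $h^{-d}e^{-8B}=o(1)$.

Rescale the local estimates and join them into a function $\tilde g\ge0$ on $U$. Then

$$
\Delta:=\int\frac{(\tilde g-f)^2}f=\frac4n\sum_I\mathcal L_I .
$$

By Lemmas 6.2 and 4.4, the expectation of $\Delta$, restricted to an event of probability $1-o(1)$, is at most a constant times

$$
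\frac1n\sum_I(B+\log\omega_I)\lesssim\frac{Bh^{-d}}n\asymp r_n(c).
$$

Markov's inequality gives $\Delta=O(r_n(c)/\delta)$ with probability at least $1-\delta$. For large $n$, this bound is below $1/4$.

Let $Z=\int\tilde g$ and $\hat f=\tilde g/Z$, with an arbitrary choice if $Z=0$. When $\Delta\le 1/4$, Cauchy–Schwarz gives $|Z-1|\le\sqrt\Delta\le1/2$, and

$$
D_2(\hat f\|f)-1=\frac{\Delta-(Z-1)^2}{Z^2}\le4\Delta.\qquad∎
$$

### 6.3 Lower Bound on the Number of Additional Samples

**Theorem 6.4.** *For every $\varepsilon\in(0,1)$ there is $C$ such that $m^*(n,c,\varepsilon)\ge C^{-1}\sqrt{n/r_n(c)}$ for all sufficiently large $n$, uniformly in $c$. The amplifier keeps all of its input points.*

*Proof.* Compute $\hat f$ from the first $\lfloor n/2\rfloor$ samples, using Lemma 6.3 with $\delta=\varepsilon/2$. Output these samples unchanged. Follow them with a random shuffle of the remaining samples and $m$ fresh draws from $\hat f$.

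Condition on the first half and on the estimator's randomness, and apply Lemma 2.2. The total variation error is at most

$$
\frac\varepsilon2+m\sqrt{\frac{2C_{\varepsilon/2}\,r_n(c)}n}.
$$

This is at most $\varepsilon$ when $m$ is a sufficiently small constant times $\sqrt{n/r_n(c)}$. ∎

Theorems 5.4 and 6.4 together prove Theorem 3.1. They also show that our estimator is optimal for the Rényi criterion.

**Corollary 6.5.** *Let $L\ge L_0$ and $\delta\in(0,1)$. Let $\sigma_n$ be the infimum of thresholds $\sigma$ for which some estimator based on $n$ samples satisfies $\mathbb P(D_2(\hat f\|f)>\sigma)\le\delta$ throughout $\mathcal F_c$. For large $n$, $\sigma_n-1\asymp r_n(c)$, with constants that also depend on $\delta$.*

*Proof.* Lemma 6.3 gives the upper bound. Conversely, by Lemma 2.2, an estimator with threshold $\sigma$ yields an amplifier on $2n$ samples with error at most $\delta+m\sqrt{(\sigma-1)/n}$. Apply Theorem 5.4 with $\varepsilon=(1+\delta)/2$, and use $r_{2n}(c)\asymp r_n(c)$. ∎

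## 7 Conclusion

We have determined, up to constants, how many samples can be added to a dataset drawn from a Hölder density, for every smoothness, dimension and density floor. For Lipschitz densities that may vanish, the answer is $n^{3/4}(\log n)^{-1/4}$. The previously known upper bound thus has the correct polynomial order but cannot be attained.

The construction estimates in Hellinger distance and then compresses each confidence set into a few representatives. Subtracting their envelope gives the optimal Rényi error. The impossibility proof shows that any amplifier must sometimes add a point, and that in a sparse region one of its output points could then lie in an unseen hole. In these classes, the freedom to alter the original data improves the number of additional samples by at most a constant factor.

Our constants depend on the dimension and smoothness, and we have not analyzed the running time of the estimator. Sharp constants and efficient implementations remain open.
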